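# Secant Bounds for Nyström Methods: A Sharp and Gap-Free Error Analysis of Rank-k Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard and one-shot Nyström methods turn $\ell\ge k$ samples into a rank-$k$ approximation $\tilde K_k$ of a kernel matrix $K$. Lim et al. (2015) bounded their errors through the distance between the sampling subspace and the leading eigenspace. That bound grows with $\operatorname{tr}(K)$ and diverges as the $k$-th eigengap closes. We prove that both methods satisfy
$$\|K-\tilde K_k\|\le\big\|\operatorname{diag}(\lambda_{k+1}\sec^2\phi_1,\dots,\lambda_{2k}\sec^2\phi_k,\ \lambda_{2k+1},\dots,\lambda_n)\big\|$$
in every unitarily invariant norm, where $\phi_1\ge\dots\ge\phi_k$ are the principal angles between the two subspaces. No eigengap is needed. The bound is the exact worst case for every choice of norm, angles and trailing eigenvalues. The difficulty lies in the truncation from rank $\ell$ to rank $k$. Our analysis of that step also shows that the spectral-norm structural bound of Halko, Martinsson and Tropp holds, unchanged, for the truncated randomized SVD.

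## 1 Introduction

Nyström methods approximate a kernel matrix $K=\Phi^\top\Phi$ from a few samples in feature space. Column sampling, kernel $K$-means sampling and the CAPS sampling of Lim et al. (2015) all produce samples $W=\Phi\tilde V_\ell$, where $\tilde V_\ell$ has orthonormal columns. A deterministic error bound in terms of $\tilde V_\ell$ applies to all of them.

Good bounds are known when the approximation may keep rank $\ell$ (Halko et al., 2011; Gittens & Mahoney, 2016; Persson et al., 2024). Kernel PCA, however, asks for rank $k$. The standard Nyström method (Williams & Seeger, 2001) then truncates the small matrix $W^\top W$. The one-shot method (Fowlkes et al., 2004; Tropp et al., 2017) truncates the whole approximation. Each keeps the $k$ directions that maximize a trace, and this choice need not be good in other norms.

The bounds we know for the truncated output pay for this with an eigengap (Lim et al., 2015; Saibaba, 2019), with a factor of up to $k$ (Gu, 2015; Tropp et al., 2017), or with a second copy of the optimal error (Halko et al., 2011, Thm 9.3). Halko et al. remark that truncation seems less harmful than their bound indicates, and they leave the explanation open.

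We show that none of these losses is necessary. Our contributions are as follows.

- For the one-shot method, the structural bound for the untruncated approximation survives truncation in every unitarily invariant norm (Thm 1). This gives the corresponding result for the randomized SVD (Cor 1).
- For the standard method, we bound the products of the leading eigenvalues of the error (Thm 2).
- Together these give the secant bound, our main result (Thm 3). It cannot be improved (Prop 2).
- We also give a gap-free bound in the quantity $\epsilon_2$ of Lim et al. (Thm 4). It implies their main error bound, and it is attained for every spectrum when $\epsilon_2$ is below the eigengap.

The longer proofs are in Appendices A to C.

## 2 Preliminaries

### 2.1 The Standard and One-shot Nyström Methods

Let $\Phi\in\mathbb R^{d\times n}$, and let $K=\Phi^\top\Phi$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Put $\lambda_i=0$ for $i>n$. Fix $k<n$ and any eigendecomposition
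$$K=V_k\Lambda V_k^\top+V_\perp\Lambda_\perp V_\perp^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k).$$
The first term is $K_k$, the principal directions are $U_k=\Phi V_k\Lambda^{-1/2}$, and the eigengap is $\gamma_k=\lambda_k-\lambda_{k+1}$.

We write $(A)_k$ for a rank-$k$ truncated SVD of $A$, with ties broken arbitrarily. The symbol $\|\cdot\|$ denotes any unitarily invariant norm, and $\|\cdot\|_2$ is the spectral norm. For a matrix with real spectrum, $\operatorname{sum}_p$ and $\operatorname{prod}_p$ are the sum and product of its $p$ largest eigenvalues. If $p$ exceeds the order, $\operatorname{sum}_p$ is the trace.

Unless stated otherwise, $W=\Phi\tilde V_\ell$ with $\tilde V_\ell^\top\tilde V_\ell=I_\ell$ and $\operatorname{rank}(W)\ge k$, so that $\lambda_k>0$. Let $C=\Phi^\top W$ and $K_W=W^\top W$, and let $P_W$ be the orthogonal projector onto $\operatorname{col}(W)$. The untruncated, standard and one-shot approximations are
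$$\tilde K=CK_W^\dagger C^\top=\Phi^\top P_W\Phi,\qquad \tilde K_k^{nys}=C(K_W)_k^\dagger C^\top,\qquad \tilde K_k^{osn}=(\tilde K)_k .$$
Both rank-$k$ outputs have the form $\tilde K_k=\Phi^\top\tilde U_k\tilde U_k^\top\Phi$, where $\tilde U_k$ has $k$ orthonormal columns in $\operatorname{col}(W)$ (Lim et al., 2015, Lem 2). In particular $K-\tilde K_k\succeq0$. The normalized reconstruction error $\operatorname{NRE}(\tilde U_k)=\|\Phi-\tilde U_k\tilde U_k^\top\Phi\|_F/\|\Phi\|_F$ satisfies
$$\operatorname{NRE}(\tilde U_k)^2=\operatorname{NRE}(U_k)^2+\frac{\epsilon_1}{\operatorname{tr}(K)},\qquad \epsilon_1=\operatorname{tr}(K_k)-\operatorname{tr}(\tilde K_k).\tag{1}$$

**Definition 1.** Let $A\succeq0$, and let $\mathcal S$ be a subspace on which the compression of $A$ has rank at least $k$. A *leading Ritz basis* of $A$ in $\mathcal S$ consists of orthonormal eigenvectors of that compression for its $k$ largest eigenvalues.

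**Definition 2.** The *principal angles* $\phi_1\ge\dots\ge\phi_k$ in $[0,\pi/2]$ are those whose cosines are the singular values of $V_k^\top\tilde V_\ell$. We put $\phi_j=0$ for $j>k$. For any $\tilde V_k$ with $k$ orthonormal columns in $\operatorname{col}(\tilde V_\ell)$, put
$$\epsilon_2=\operatorname{tr}(K_k)-\operatorname{tr}(\tilde V_k^\top K\tilde V_k),\qquad \mathrm{PE}=\|V_k-\tilde V_k\tilde V_k^\top V_k\|_F .$$

The next lemma collects known facts. Parts (a) to (c) are from Lim et al. (2015). Part (d) is the reverse Eckart–Young argument of Gu (2015).

**Lemma 1.**

*(a) $\tilde U_k^{osn}$ is a leading Ritz basis of $\Phi\Phi^\top$ in $\operatorname{col}(W)$.*

*(b) $\tilde K_k^{nys}=KQ(Q^\top KQ)^{-1}Q^\top K$, where $Q$ is a leading Ritz basis of $K$ in $\operatorname{col}(\tilde V_\ell)$.*

*(c) $\epsilon_1^{osn}\le\epsilon_1^{nys}\le\epsilon_2$.*

*(d) Both methods satisfy $\|K-\tilde K_k\|\le\|\operatorname{diag}(\lambda_{k+1}+\epsilon_1,\lambda_{k+2},\dots,\lambda_{k+n})\|$.*

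*Proof.* Part (a) is the SVD of $P_W\Phi$. For (b), take $Q=\tilde V_\ell V_{W,k}$, where $V_{W,k}$ holds the $k$ leading eigenvectors of $K_W=\tilde V_\ell^\top K\tilde V_\ell$. Ky Fan's maximum principle then gives (c):
$$\operatorname{tr}\tilde K_k^{osn}\ge\operatorname{tr}\tilde K_k^{nys}\ge\operatorname{tr}(Q^\top\tilde K_k^{nys}Q)=\operatorname{tr}(Q^\top KQ)\ge\operatorname{tr}(\tilde V_k^\top K\tilde V_k).$$
For (d), the differences $\lambda_j(K-\tilde K_k)-\lambda_{k+j}$ are nonnegative by Weyl's inequality, and their sum is $\epsilon_1$. Every partial sum is thus at most $\epsilon_1$, and Ky Fan's dominance theorem applies. □

### 2.2 The Previous Error Bound

**Proposition 1.** (Lim et al., 2015, Thm 3 and Lem 4) *If $\gamma_k>0$, then both methods satisfy*
$$\operatorname{NRE}(\tilde U_k)\le\operatorname{NRE}(U_k)+\sqrt{\frac{2\epsilon_2}{\gamma_k}},\qquad \|K-\tilde K_k\|_F\le\|K-K_k\|_F+\sqrt{\frac{2\epsilon_2}{\gamma_k}}\operatorname{tr}(K),$$
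*and $\epsilon_2\le\lambda_1\mathrm{PE}^2$.*

These bounds are of first order in the subspace distance, and the second scales with the leading eigenvalues. We will see that the excess error is of second order and is controlled by the trailing eigenvalues alone.

## 3 The One-shot Nyström Method: The Effect of Truncation

We measure what the samples miss of the leading eigenspace by the $k\times k$ matrix
$$M=V_k^\top(K-\tilde K)V_k=\Lambda^{1/2}U_k^\top(I-P_W)U_k\Lambda^{1/2}.$$
It is defined before any truncation takes place.

**Theorem 1.** *Let $W$ be any matrix with $\operatorname{rank}(\Phi^\top W)\ge k$. Then, for every $p\ge1$,*
$$\operatorname{sum}_p(K-\tilde K_k^{osn})\le\sum_{j=1}^p\lambda_{k+j}+\operatorname{sum}_p(M).\tag{2}$$
*Consequently, $\|K-\tilde K_k^{osn}\|\le\|K-K_k\|+\|V_kMV_k^\top\|$ in every unitarily invariant norm.*

The matrix $M$ is bounded by the usual argument behind structural bounds (Boutsidis et al., 2009; Halko et al., 2011).

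**Lemma 2.** *If $\operatorname{col}(W)$ contains the columns of $\Phi(V_k+V_\perp X)$, then $M\preceq X^\top\Lambda_\perp X$.*

*Proof.* $M$ is the Gram matrix of $(I-P_W)\Phi V_k=-(I-P_W)\Phi V_\perp X$. □

Since $\Phi$ is arbitrary, Thm 1 is also a statement about general matrices. Let $\|\cdot\|_{S_t}$ denote the Schatten $t$-norm.

**Corollary 1.** *For every matrix $A$, every orthogonal projector $P$ and $2\le t\le\infty$,*
$$\|A-(PA)_k\|_{S_t}^2\le\|A-(A)_k\|_{S_t}^2+\|(I-P)(A)_k\|_{S_t}^2.\tag{3}$$
*In particular, let $A$ have singular values $\sigma_i$ with $\sigma_k>0$, right singular vectors $[V_k,V_\perp]$, and trailing singular value block $\Sigma_\perp$. Suppose that $\Omega_1=V_k^\top\Omega$ has rank $k$, and put $\Omega_2=V_\perp^\top\Omega$. If $P$ projects onto $\operatorname{col}((AA^\top)^qA\Omega)$ for an integer $q\ge0$, then*
$$\|A-(PA)_k\|_{S_t}^2\le\|\Sigma_\perp\|_{S_t}^2+\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{4q}\|\Sigma_\perp\Omega_2\Omega_1^\dagger\|_{S_t}^2.\tag{4}$$

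**Remark 1.** The right side of Eqn (4) is the known bound for the *untruncated* error $\|A-PA\|_{S_t}^2$. See Halko et al. (2011, Thm 9.1) for $q=0$ and $t\in\{2,\infty\}$, and Saibaba (2019, Thm 8) for general $q$ and $t$. Every probabilistic estimate obtained by bounding this right side therefore holds for the rank-$k$ output, with the same constants.

**Remark 2.** The trace case of Thm 1, equivalently $t=2$ in Eqn (3), is known (Gu, 2015, Thm 3.5; Tropp et al., 2017). Those papers pass to the spectral norm as in Lem 1(d), which yields $\operatorname{tr}(M)$ where Thm 1 has $\|M\|_2$. Saibaba (2019, Thm 7) treats the truncated SVD in all unitarily invariant norms, with a factor $\sigma_1/(\sigma_k-\sigma_{k+1})$. Persson et al. (2023) transfer guarantees from truncated projections to the one-shot method in the trace and Frobenius norms, and show that the same comparison fails in the spectral norm.

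## 4 Sharp Error Bounds for Both Nyström Methods

### 4.1 Bounds in Terms of Principal Angles

Thm 1 does not cover the standard method, which truncates in a different space. For that method we prove a multiplicative inequality.

**Theorem 2.** *If $\phi_1<\pi/2$, then for $1\le p\le n-k$,*
$$\operatorname{prod}_p(K-\tilde K_k^{nys})\le\prod_{j=1}^p\lambda_{k+j}\sec^2\phi_j .$$

Our main result combines the two theorems.

**Theorem 3.** *Let $W=\Phi\tilde V_\ell$ with $\ell\ge k$ and $\phi_1<\pi/2$. Then the standard and one-shot Nyström methods both satisfy*
$$\|K-\tilde K_k\|\le\big\|\operatorname{diag}(\lambda_{k+j}\sec^2\phi_j)_{j=1}^n\big\|\tag{5}$$
*in every unitarily invariant norm.*

**Proposition 2.** *Let $k\le\ell$ and $n\ge k+\ell$. Fix any trailing eigenvalues $\lambda_{k+1}\ge\dots\ge\lambda_n\ge0$ and any angles $\pi/2>\phi_1\ge\dots\ge\phi_k\ge0$. For either method and every unitarily invariant norm, the supremum of $\|K-\tilde K_k\|$ over all $K$ and $\tilde V_\ell$ with these data equals the right side of Eqn (5).*

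For the two error measures of Prop 1, we obtain the following.

**Corollary 2.** *Under the assumptions of Thm 3, both methods satisfy $\|K-\tilde K_k\|\le\sec^2\phi_1\,\|K-K_k\|$, and*
$$\operatorname{NRE}(\tilde U_k)^2\le\operatorname{NRE}(U_k)^2+\frac1{\operatorname{tr}(K)}\sum_{j=1}^k\lambda_{k+j}\tan^2\phi_j,$$
$$\|K-\tilde K_k\|_F\le\|K-K_k\|_F+\Big(\sum_{j=1}^k\lambda_{k+j}^2\tan^4\phi_j\Big)^{1/2}.$$
*If $\mathrm{PE}<1$, the last term is at most $\lambda_{k+1}\mathrm{PE}^2/(1-\mathrm{PE}^2)$.*

*Proof.* The first claim follows from $\phi_j\le\phi_1$. For the next two, put $\sec^2=1+\tan^2$ in Eqn (5) and use Eqn (1) or the triangle inequality. The last follows from $\sum_j\sin^2\phi_j=\|V_k-\tilde V_\ell\tilde V_\ell^\top V_k\|_F^2\le\mathrm{PE}^2$. □

**Remark 3.** When $\ell=k$ nothing is truncated, and Eqn (5) follows from the known structural bounds. The new content is the case $\ell>k$. There, the $k$ directions that a method keeps can be much farther from $\operatorname{col}(V_k)$ than $\operatorname{col}(\tilde V_\ell)$ is, so one cannot substitute their angles into an untruncated bound. For the standard method we know of no earlier gap-free bound in these angles. Nakatsukasa & Tang (2026) give angle-based bounds for the eigenvalues of a Nyström approximation, whereas Eqn (5) concerns the error matrix. Tbl 1 compares the bounds in a simple case.

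Table 1: Bounds on $\|K-\tilde K_k\|-\|K-K_k\|$ when $\ell>k$, $\lambda_{k+1}=\dots=\lambda_{2k}=1$, and all angles equal $\phi$.

| analysis | methods | norm | bound |
|---|---|---|---|
| Lim et al. (2015), PE form | both | Frobenius | at best $\sqrt{2k\lambda_1/\gamma_k}\,\operatorname{tr}(K)\sin\phi$ |
| Thm 3 | both | Frobenius | $\sqrt k\tan^2\phi$ |
| triangle inequality, as in Halko et al. (2011) | one-shot | spectral | $1+\tan^2\phi$ |
| Gu (2015); Tropp et al. (2017) | one-shot | spectral | $k\tan^2\phi$ |
| Thm 3 | both | spectral | $\tan^2\phi$ |

### 4.2 Bounds in Terms of $\epsilon_2$

Kernel $K$-means and CAPS aim to make $\epsilon_2$ small, so a bound in that quantity is also useful. It needs no condition on the angles.

**Theorem 4.** *Let $\delta=\lambda_{k+1}\epsilon_2/(\lambda_k-\epsilon_2)$ if $\epsilon_2<\gamma_k$, and let $\delta=\epsilon_2$ otherwise. Then both methods satisfy $\epsilon_1\le\delta$ and*
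$$\|K-\tilde K_k\|\le\|\operatorname{diag}(\lambda_{k+1}+\delta,\lambda_{k+2},\dots,\lambda_{k+n})\|.$$
*For every $K$ and every value $0\le\epsilon_2<\gamma_k$, some $\tilde V_k$ with $\ell=k$ gives equality in all unitarily invariant norms at once.*

**Remark 4.** By Thm 4, the excess Frobenius error is at most $\delta$ and the excess NRE is at most $\sqrt{\delta/\operatorname{tr}(K)}$. Since $\delta\le\epsilon_2\le\operatorname{tr}(K)$ and $\gamma_k\le\operatorname{tr}(K)$, both error bounds of Prop 1 follow.

### 4.3 The CAPS Sampling

CAPS starts from a spanning set $S=\Phi T_S$, where $T_S\in\mathbb R^{n\times s}$ has orthonormal columns. It compresses $S$ to $\ell$ samples by taking $\tilde V_\ell=T_SV_{S,\ell}$, where $V_{S,\ell}$ holds the $\ell$ leading eigenvectors of $S^\top S$. Compression can enlarge the angles, yet the following guarantees do not depend on $\ell$.

**Corollary 3.** *Let $\phi_j^S$ be the principal angles defined by $T_S$, and assume $\phi_1^S<\pi/2$. For every $k\le\ell\le s$, CAPS followed by the standard method satisfies Eqn (5) with the angles $\phi_j^S$. CAPS followed by either method satisfies $\epsilon_1\le\sum_{j\le k}\lambda_{k+j}\tan^2\phi_j^S$.*

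*Proof.* A leading Ritz basis of $K$ in $\operatorname{col}(\tilde V_\ell)$ is also one in $\operatorname{col}(T_S)$. Apply Lem 1(b), then Thm 3 with $T_S$ in place of $\tilde V_\ell$, and finally Lem 1(c). □

The double Nyström method computes $V_{S,\ell}$ only approximately, and Cor 3 does not cover that step. Thms 1 to 4 apply to the samples it actually produces.

## 5 Conclusion

Given the trailing eigenvalues and the principal angles, the standard and one-shot Nyström methods have the same worst-case error in every unitarily invariant norm. It is given by Eqn (5), and it does not depend on how many directions the truncation discards. The proofs use no eigengap, because they never require the computed directions to be close to the exact ones.

## A Auxiliary Lemmas

We use the following standard tools from Bhatia (1997): Weyl's inequalities, Cauchy interlacing, Ky Fan's maximum principle and dominance theorem, Horn's inequality for the singular values of a product, and the fact that weak log-majorization implies weak majorization. We also use that the matrix geometric mean is monotone in both arguments (Bhatia, 2007, Ch. 4).

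In the proofs of Thms 1 and 2, we choose a threshold just below $\lambda_k$ or lower, and rescale it to $1$. Accordingly, in this appendix
$$\Lambda\succ I,\qquad D=\Lambda^{-1},\qquad J=I-D\succ0 .$$
Lem 3 encodes the choice of the *leading* Ritz vectors in a $k\times k$ matrix inequality. Lem 4 and Lem 5 extract eigenvalue bounds from that inequality.

### A.1 The Comparison Matrix

Let $A\succeq0$, and let $Y$ hold orthonormal eigenvectors for its $k$ largest eigenvalues, with $AY=Y\Lambda$. Split the positive part of $A-I$ as
$$(A-I)_+=H_1+H_2,\qquad H_1=Y(\Lambda-I)Y^\top,\qquad H_2\succeq0,\qquad H_2Y=0 .$$
Note that $A\preceq I+H_1+H_2$. Let $Z$ be a leading Ritz basis of $A$ in a subspace with orthogonal projector $P$. Define the $k\times k$ matrices
$$O=Z^\top Y(\Lambda-I)^{1/2},\qquad L_0=I+O^\top O,\qquad L_1=I+OO^\top+Z^\top H_2Z,$$
$$M=\Lambda^{1/2}Y^\top(I-P)Y\Lambda^{1/2}.$$
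Thus $L_1=Z^\top(I+H_1+H_2)Z$.

**Lemma 3.** *There are $\nu\ge1$ and a symmetric matrix $L\succeq\nu I$ such that $\lambda_i(L)\le\lambda_i(L_1)$ for all $i$, $L\succeq L_0$, and*
$$\Lambda-L+\nu\Lambda^{-1}-\nu L^{-1}\preceq J^{1/2}MJ^{1/2}.\tag{6}$$

*Proof.* Let $\Theta=Z^\top AZ=\operatorname{diag}(\theta_1,\dots,\theta_k)$ with $\theta_1\ge\dots\ge\theta_k>0$, and put $\nu=\max\{1,\theta_k\}$. Since $L_1\succeq\Theta$ and $L_1\succeq I$, we have $L_1\succeq\nu I$. Hence $G=I-\nu L_1^{-1}\succeq0$. The function
$$\psi(x)=x+\frac\nu x-1-\nu=(x-1)\Big(1-\frac\nu x\Big)$$
is an increasing bijection from $[\nu,\infty)$ to $[0,\infty)$. Define $L\succeq\nu I$ by
$$\psi(L)=O^\top GO .$$

First we compare $L$ with $L_1$. The matrix $\psi(L)$ has the same eigenvalues as $G^{1/2}OO^\top G^{1/2}$, and
$$G^{1/2}OO^\top G^{1/2}\preceq G^{1/2}(L_1-I)G^{1/2}=\psi(L_1).$$
Therefore $\lambda_i(L)\le\lambda_i(L_1)$.

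Next we compare $L$ with $L_0$. From $L_1\succeq I+OO^\top$ we get
$$\psi(L)\succeq O^\top\big(I-\nu(I+OO^\top)^{-1}\big)O=\psi(L_0),$$
that is, $L+\nu L^{-1}\succeq L_0+\nu L_0^{-1}$. The function $h(w)=\frac12(w+\sqrt{w^2-4\nu})$ is operator monotone on $[2\sqrt\nu,\infty)$, because the square root is the geometric mean of $w-2\sqrt\nu$ and $w+2\sqrt\nu$. It satisfies $h(x+\nu/x)=\max\{x,\nu/x\}$. As $L\succeq\sqrt\nu\,I$, we obtain
$$L=h(L+\nu L^{-1})\succeq h(L_0+\nu L_0^{-1})\succeq L_0 .$$

Finally, let $N=A^{1/2}PA^{1/2}$. Its nonzero eigenvalues are those of $PAP$. Since $PAZ=Z\Theta$, the columns of $A^{1/2}Z\Theta^{-1/2}$ are orthonormal eigenvectors of $N$ for $\theta_1,\dots,\theta_k$. All other eigenvalues of $N$ are at most $\theta_k\le\nu$. Hence
$$N-\nu I\preceq A^{1/2}Z(I-\nu\Theta^{-1})Z^\top A^{1/2}\preceq A^{1/2}ZGZ^\top A^{1/2}.$$
Multiply by $YJ^{1/2}$ on the right and by its transpose on the left. Using $Y^\top NY=\Lambda-M$ and $Z^\top A^{1/2}YJ^{1/2}=O$, we find
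$$J^{1/2}(\Lambda-\nu I-M)J^{1/2}\preceq\psi(L).$$
Since $J(\Lambda-\nu I)=\psi(\Lambda)$, this is Eqn (6). □

### A.2 Sums of Eigenvalues

**Lemma 4.** *Let $\nu\ge1$, $L\succeq\nu I$ and $M\succeq0$ satisfy Eqn (6). Then $\operatorname{sum}_p(\Lambda-L)\le\operatorname{sum}_p(M)$ for $p\le k$.*

*Proof.* Let $\beta=\lambda_p(\Lambda-L)$. If $\beta\le0$, the claim follows from the one for $p-1$, and the case $p=0$ is empty. So assume $\beta>0$.

Let $E\in\mathbb R^{k\times p}$ hold $p$ leading orthonormal eigenvectors of $\Lambda-L$. Put $B=E^\top(\Lambda-L)E\succeq\beta I$ and $c=1+\beta/\nu$. Since $\beta I\preceq(\beta/\nu)L$,
$$\Lambda\preceq L+\beta I+E(B-\beta I)E^\top\preceq cL+E(B-\beta I)E^\top .$$
For $S\succ0$, write $\hat S=(E^\top S^{-1}E)^{-1}$. The formula $y^\top\hat Sy=\min\{x^\top Sx:E^\top x=y\}$ gives
$$\hat\Lambda\succ I,\qquad \hat L\succeq\nu I,\qquad \hat\Lambda\preceq c\hat L+B-\beta I .$$
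Thus $T=c\hat L+B-(1+\beta)I$ satisfies
$$T\succeq\hat\Lambda-I\succ0,\qquad T\succeq c\hat L-I\succ0.\tag{7}$$

The matrix $J^{1/2}E(E^\top JE)^{-1/2}$ has orthonormal columns, and
$$(E^\top JE)^{-1}=(I-\hat\Lambda^{-1})^{-1}=I+(\hat\Lambda-I)^{-1}.$$
By Ky Fan's maximum principle and Eqn (6),
$$\begin{aligned}\operatorname{sum}_p(M)&\ge\operatorname{tr}\Big[\big(I+(\hat\Lambda-I)^{-1}\big)\big(B+\nu\hat\Lambda^{-1}-\nu\hat L^{-1}\big)\Big]\\&=\operatorname{tr}B-\nu\operatorname{tr}\hat L^{-1}+\operatorname{tr}\big[(\hat\Lambda-I)^{-1}F\big],\end{aligned}$$
where $F=B+\nu I-\nu\hat L^{-1}\succeq0$. Using $c\nu=\nu+\beta$, one checks that
$$T-F=(I-\nu\hat L^{-1})(c\hat L-I)\succeq0 .$$
Apply the two parts of Eqn (7) in turn:
$$\operatorname{tr}\big[(\hat\Lambda-I)^{-1}F\big]\ge\operatorname{tr}(T^{-1}F)=p-\operatorname{tr}\big[T^{-1}(T-F)\big]\ge p-\operatorname{tr}(I-\nu\hat L^{-1})=\nu\operatorname{tr}\hat L^{-1}.$$
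Hence $\operatorname{sum}_p(M)\ge\operatorname{tr}B=\operatorname{sum}_p(\Lambda-L)$. □

### A.3 Products of Eigenvalues

**Lemma 5.** *Under the assumptions of Lem 4, suppose that $\Pi=I-D^{1/2}MD^{1/2}\succ0$. Then $\operatorname{prod}_p(\Lambda L^{-1})\le\operatorname{prod}_p(\Pi^{-1})$ for $p\le k$.*

*Proof.* Let $\Gamma=D^{1/2}LD^{1/2}\succeq\nu D$. Its eigenvalues are the reciprocals of those of $\Lambda L^{-1}$. Multiplying Eqn (6) by $D^{1/2}$ on both sides and rearranging gives
$$J^{1/2}\Pi J^{1/2}\preceq\Gamma-D+\nu D(\Gamma^{-1}-I)D.\tag{8}$$
Let $E$ hold orthonormal eigenvectors for the $p$ smallest eigenvalues of $\Gamma$, and let $g$ be the largest of these eigenvalues. If $g\ge1$, the claim follows from the one for $p-1$, because $\Pi^{-1}\succeq I$. So assume $g<1$, and put
$$\Gamma_p=E^\top\Gamma E,\qquad \Delta=E^\top DE,\qquad S=\Gamma_p^{-1/2}\Delta\Gamma_p^{-1/2},\qquad \Xi=gI-\Gamma_p\succeq0 .$$
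From $\Gamma\succeq\nu D$ we have $0\prec\nu S\preceq I$ and $\nu D\Gamma^{-1}D\preceq D$. By the choice of $E$,
$$\Gamma^{-1}-I\preceq(1-g)\Gamma^{-1}+E(g\Gamma_p^{-1}-I)E^\top .$$
Insert these bounds in Eqn (8) and compress by $E$:
$$E^\top J^{1/2}\Pi J^{1/2}E\preceq\Gamma_p-g\Delta+\nu\Delta(g\Gamma_p^{-1}-I)\Delta=\Gamma_p^{1/2}(I-gS+\nu S\Xi S)\Gamma_p^{1/2}.$$
Now $I-gS\succ0$ and $\nu S^2\preceq S$, and all functions of $S$ commute. By Sylvester's determinant identity,
$$\begin{aligned}\det(I-gS+\nu S\Xi S)&=\det(I-gS)\det\big(I+\Xi^{1/2}\nu S^2(I-gS)^{-1}\Xi^{1/2}\big)\\&\le\det(I-gS)\det\big(I+\Xi^{1/2}S(I-gS)^{-1}\Xi^{1/2}\big)\\&=\det(I-gS+S^{1/2}\Xi S^{1/2})\\&=\det(I-S^{1/2}\Gamma_pS^{1/2})=\det(I-\Delta)=\det(E^\top JE).\end{aligned}$$
So the compression of $\Pi$ by the orthonormal columns $J^{1/2}E(E^\top JE)^{-1/2}$ has determinant at most $\det\Gamma_p$. By interlacing, the product of the $p$ smallest eigenvalues of $\Pi$ is at most $\det\Gamma_p$. Taking reciprocals proves the claim. □

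## B Analysis in Section 3

### B.1 The Proof of Theorem 1

*Proof.* We show that for every $0<\mu<\lambda_k$,
$$\operatorname{sum}_p(K-\tilde K_k^{osn})\le p\mu+\sum_{i>k}(\lambda_i-\mu)_++\operatorname{sum}_p(M).\tag{9}$$
Letting $\mu\to\lambda_{k+p}\in[0,\lambda_k]$ gives Eqn (2). The norm inequality then follows from Ky Fan's dominance theorem and the triangle inequality.

Rescale $\Phi$ so that $\mu=1$. Apply Lem 3 with $A=\Phi\Phi^\top$, $Y=U_k$, $P=P_W$ and $Z=\tilde U_k^{osn}$. This is allowed by Lem 1(a), whose proof uses only $\operatorname{rank}(P_W\Phi)\ge k$. The matrix $M$ of Lem 3 is then the matrix $M$ of the theorem.

Let $P_\perp=I-ZZ^\top$ and $m=\min\{p,k\}$. The error $\Phi^\top P_\perp\Phi$ has the same nonzero eigenvalues as $P_\perp AP_\perp$, and
$$P_\perp AP_\perp\preceq P_\perp+P_\perp H_1P_\perp+P_\perp H_2P_\perp .$$
The middle term has the same nonzero eigenvalues as
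$$(\Lambda-I)^{1/2}Y^\top P_\perp Y(\Lambda-I)^{1/2}=\Lambda-L_0 .$$
Since $\operatorname{sum}_p$ is monotone and subadditive,
$$\operatorname{sum}_p(K-\tilde K_k^{osn})\le p+\operatorname{sum}_m(\Lambda-L_0)+\operatorname{tr}H_2-\operatorname{tr}(Z^\top H_2Z).\tag{10}$$
By Lem 3, $L-L_0\succeq0$ and
$$\operatorname{tr}(L-L_0)\le\operatorname{tr}L_1-\operatorname{tr}L_0=\operatorname{tr}(Z^\top H_2Z).$$
Together with Lem 4, this gives
$$\operatorname{sum}_m(\Lambda-L_0)\le\operatorname{sum}_m(\Lambda-L)+\operatorname{tr}(L-L_0)\le\operatorname{sum}_p(M)+\operatorname{tr}(Z^\top H_2Z).$$
Substitute this in Eqn (10). The terms $\operatorname{tr}(Z^\top H_2Z)$ cancel, and $\operatorname{tr}H_2=\sum_{i>k}(\lambda_i-1)_+$. This proves Eqn (9). □

### B.2 The Proof of Corollary 1

*Proof.* Suppose first that $\operatorname{rank}(PA)<k$. Then $(PA)_k=PA$, and Eqn (3) follows from the triangle inequality in $S_{t/2}$, applied to
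$$(I-P)AA^\top(I-P)=(I-P)\big[(A)_k(A)_k^\top+(A-(A)_k)(A-(A)_k)^\top\big](I-P).$$
Otherwise take $\Phi=A$ and $W=P$, appending a zero column to $A$ if needed so that $k<n$. The Gram matrices of $A-(PA)_k$, $A-(A)_k$ and $(I-P)(A)_k$ are $K-\tilde K_k^{osn}$, $K-K_k$ and $V_kMV_k^\top$. So Eqn (3) is Thm 1 in the norm $S_{t/2}$.

For Eqn (4), note that
$$(AA^\top)^qA\Omega\,\Omega_1^\dagger\Lambda^{-q}=A(V_k+V_\perp X),\qquad X=\Lambda_\perp^q\Omega_2\Omega_1^\dagger\Lambda^{-q}.$$
By Lem 2,
$$\|M\|_{S_{t/2}}\le\|\Lambda_\perp^{1/2}X\|_{S_t}^2\le(\sigma_{k+1}/\sigma_k)^{4q}\|\Sigma_\perp\Omega_2\Omega_1^\dagger\|_{S_t}^2 .\qquad\square$$

## C Analysis in Section 4

Let $Q$ be as in Lem 1(b), and let $[Q,Q_\perp]$ be orthogonal. For $B\succeq0$ with $Q^\top BQ\succ0$, write
$$B/Q=B-BQ(Q^\top BQ)^{-1}Q^\top B .$$
Then $K-\tilde K_k^{nys}=K/Q$, which has rank at most $n-k$. We use two standard properties of this Schur complement. First, it is monotone in $B$, since $x^\top(B/Q)x=\min_y(x-Qy)^\top B(x-Qy)$. Second, for $B\succ0$,
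$$B/Q=Q_\perp(Q_\perp^\top B^{-1}Q_\perp)^{-1}Q_\perp^\top,\qquad \operatorname{prod}_{n-k}(B/Q)=\frac{\det B}{\det(Q^\top BQ)}.\tag{11}$$

### C.1 The Proof of Theorem 2

*Proof.* We show that for every $0<\mu<\lambda_k$,
$$\operatorname{prod}_p(K/Q)\le\mu^p\prod_{i>k}\max\{1,\lambda_i/\mu\}\ \prod_{j=1}^p\sec^2\phi_j.\tag{12}$$
The theorem follows as $\mu\to\lambda_{k+p}$. If $\lambda_{k+p}=0$, then at most $p-1$ of the maxima exceed $1$, so the right side tends to $0$, as required.

Rescale so that $\mu=1$. Apply Lem 3 with $A=K$, $Y=V_k$, $P=\tilde V_\ell\tilde V_\ell^\top$ and $Z=Q$. For the resulting $M$, the matrix in Lem 5 is $\Pi=V_k^\top PV_k$. Its eigenvalues are $\cos^2\phi_j>0$.

Let $B_0=I+H_1$ and $B_1=I+H_1+H_2$. Denote the positive eigenvalues of $B_0/Q$ and $B_1/Q$, in decreasing order, by $a_j$ and $b_j$ for $j\le n-k$. Monotonicity gives $a_j\le b_j$ and $\lambda_j(K/Q)\le b_j$. Moreover,
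$$\det B_1=\det B_0\det(I+H_2),\qquad \det(Q^\top B_0Q)=\det L_0,\qquad Q^\top B_1Q=L_1 .$$
Therefore, by Eqn (11),
$$\operatorname{prod}_p(K/Q)\le\prod_{j\le p}a_j\prod_{j\le n-k}\frac{b_j}{a_j}=\det(I+H_2)\,\frac{\det L_0}{\det L_1}\prod_{j\le p}a_j.\tag{13}$$

It remains to bound the last product. Put $F=Q_\perp^\top V_kJ^{1/2}$. Since $B_0^{-1}=I-V_kJV_k^\top$, Eqn (11) shows that the numbers $1/a_j$ are the eigenvalues of $I-FF^\top$. On the other hand,
$$D^{1/2}L_0D^{1/2}=D+J^{1/2}V_k^\top QQ^\top V_kJ^{1/2}=I-F^\top F .$$
Thus the $a_j$ and the eigenvalues of $\Lambda L_0^{-1}$ are all at least $1$, and the two lists agree apart from ones. With $m=\min\{p,k\}$, we get $\prod_{j\le p}a_j=\operatorname{prod}_m(\Lambda L_0^{-1})$.

As $L\succeq L_0$, each ratio $\lambda_j(\Lambda L_0^{-1})/\lambda_j(\Lambda L^{-1})$ is at least $1$. The product of all $k$ ratios is $\det L/\det L_0$. Lem 3 gives $\det L\le\det L_1$, so Lem 5 yields
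$$\prod_{j\le p}a_j\le\frac{\det L}{\det L_0}\operatorname{prod}_m(\Lambda L^{-1})\le\frac{\det L_1}{\det L_0}\prod_{j\le p}\sec^2\phi_j .$$
Substituting in Eqn (13) proves Eqn (12). □

### C.2 The Proof of Theorem 3

*Proof.* The sequence $\lambda_{k+j}\sec^2\phi_j$ is nonincreasing. By Ky Fan's dominance theorem, it suffices to prove
$$\operatorname{sum}_p(K-\tilde K_k)\le\sum_{j\le p}\lambda_{k+j}\sec^2\phi_j\qquad\text{for all }p.\tag{14}$$
For the standard method, both sequences vanish beyond index $n-k$. Thm 2 is a weak log-majorization between them, and so implies Eqn (14).

For the one-shot method, let $\Omega_1=V_k^\top\tilde V_\ell$, which has rank $k$. Then $\tilde V_\ell\Omega_1^\dagger=V_k+V_\perp X$ for some $X$. Taking Gram matrices gives $I+X^\top X=(\Omega_1\Omega_1^\top)^{-1}$, so $X^\top X$ has eigenvalues $\tan^2\phi_j$. By Lem 2 and Horn's inequality for the product $\Lambda_\perp^{1/2}X$,
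$$\operatorname{sum}_p(M)\le\operatorname{sum}_p(X^\top\Lambda_\perp X)\le\sum_{j\le p}\lambda_{k+j}\tan^2\phi_j .$$
Thm 1 now gives Eqn (14). □

### C.3 The Proof of Proposition 2

*Proof.* Thm 3 gives the upper bound. For the lower bound, take $K=\operatorname{diag}(x,\dots,x,\lambda_{k+1},\dots,\lambda_n)$ with $x$ large. Let the $j$-th column of $\tilde V_\ell$ be $\cos\phi_j\,e_j+\sin\phi_j\,e_{k+j}$ for $j\le k$, and $e_{k+j}$ for $k<j\le\ell$. The principal angles are as prescribed.

The columns have disjoint supports. Hence $K_W$ is diagonal, and $\tilde K$ is a sum of $\ell$ matrices of rank at most one with disjoint supports. In both cases the first $k$ terms grow without bound as $x\to\infty$, while the others stay fixed. For large $x$, both methods therefore keep exactly the first $k$ samples.

On the coordinates $\{j,k+j\}$, the error has eigenvalues $0$ and
$$\frac{x\lambda_{k+j}}{x\cos^2\phi_j+\lambda_{k+j}\sin^2\phi_j}\longrightarrow\lambda_{k+j}\sec^2\phi_j .$$
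Its remaining eigenvalues are $\lambda_{2k+1},\dots,\lambda_n$. □

### C.4 The Proof of Theorem 4

*Proof.* By Lem 1(c) and (d), the upper bounds reduce to showing $\epsilon_1^{nys}\le\delta$ when $\epsilon_2<\gamma_k$. The eigenvalues $\theta_i$ of $Q^\top KQ$ satisfy $\theta_i\le\lambda_i$ and $\sum_{i\le k}(\lambda_i-\theta_i)\le\epsilon_2$. Hence
$$\prod_{i\le k}\frac{\theta_i}{\lambda_i}\ge1-\sum_{i\le k}\frac{\lambda_i-\theta_i}{\lambda_i}\ge1-\frac{\epsilon_2}{\lambda_k}>0 .$$
Suppose that $K\succ0$, and put $\rho_j=\lambda_j(K/Q)/\lambda_{k+j}\ge1$ for $j\le n-k$. By Eqn (11), $\prod_j\rho_j=\prod_{i\le k}\lambda_i/\theta_i$. Therefore
$$\epsilon_1^{nys}=\sum_j\lambda_{k+j}(\rho_j-1)\le\lambda_{k+1}\Big(\prod_j\rho_j-1\Big)\le\frac{\lambda_{k+1}\epsilon_2}{\lambda_k-\epsilon_2}.$$
For singular $K$, apply this to $K+xI$, which has the same $Q$ and $\epsilon_2$, and let $x\downarrow0$.

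For equality, let $v_i$ be the eigenvectors of $K$, and take
$$\tilde V_k=[v_1,\dots,v_{k-1},\ \cos\phi\,v_k+\sin\phi\,v_{k+1}],\qquad \sin^2\phi=\epsilon_2/\gamma_k .$$
This matrix has the prescribed $\epsilon_2$. Apart from $k$ zeros, the eigenvalues of the error are $\lambda_k\lambda_{k+1}/(\lambda_k-\epsilon_2)=\lambda_{k+1}+\delta$ and $\lambda_{k+2},\dots,\lambda_n$. □
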